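# A compactness proof of the Bramble–Leyk–Pasciak estimates for nonsymmetric and indefinite elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramble, Leyk, and Pasciak based their analysis of $H^1$ normal equation iterations on three inequalities, which they verified for second-order elliptic problems. We give a simpler proof, for bounded Lipschitz domains and bounded coefficients. It rests on one estimate of Ehrling type, which needs only a compact imbedding, uniqueness for the continuous problem, and subspaces which become dense. Together with Gårding's inequality, this gives two of the three inequalities and, on sufficiently fine meshes, the discrete stability estimate and the coarse-grid theorem. No adjoint problem or elliptic regularity enters. The remaining inequality asserts an algebraic rate and is proved under the original regularity and approximation assumptions. An appendix supplies a step in its proof which the original paper omits.

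## 1. Introduction

This paper concerns the theory behind the iterative methods of [2], which continues that of [3]. Let $\mathcal S$ be a real Hilbert space with inner product $\widehat A(\cdot,\cdot)$ and norm $\|\cdot\|_1$. Suppose that $\mathcal S$ is compactly imbedded in a Hilbert space $L^2$, whose inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Let $A$ be a bounded bilinear form on $\mathcal S$. Let $\mathcal S_h$, $0<h\le1$, be closed subspaces of $\mathcal S$, and let $\Pi_h$ be the $\widehat A$-orthogonal projection onto $\mathcal S_h$. Define bounded operators $R$ and $R_h$ by

$$\widehat A(Rv,\phi)=A(v,\phi)\quad\text{for all } v,\phi\in\mathcal S,\qquad R_h=\Pi_hR .$$

Throughout, $C$ stands for positive constants independent of $h$.

The conjugate gradient method for the $H^1$ normal equations converges at a rate independent of $h$ once it is known that

$$\|\theta\|_1\le C\|R_h\theta\|_1\quad\text{for all }\theta\in\mathcal S_h,\ h\le h_0. \tag{1.1}$$

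In [2, Theorem 2.1], this is deduced from the three inequalities

$$\|\theta\|_1\le C(\|R_h\theta\|_1+\|\theta\|)\quad\text{for all }\theta\in\mathcal S_h, \tag{1.2}$$

$$\|(R-R_h)\theta\|\le Ch^\mu\|\theta\|_1\quad\text{for all }\theta\in\mathcal S, \tag{1.3}$$

$$\|\theta\|\le C_\varepsilon\|R\theta\|+\varepsilon\|\theta\|_1\quad\text{for all }\theta\in\mathcal S. \tag{1.4}$$

Here $\mu>0$ is fixed and $\varepsilon>0$ is arbitrary. The main theorem, [2, Theorem 4.1], asserts (1.2)–(1.4) for second-order problems, including oblique derivative problems, whose adjoints have some elliptic regularity. The only proof known to us is the original one. Most of its work goes into (1.4), which is obtained from the adjoint regularity and a fractional-order inequality proved by extension theorems and the Fourier transform.

We shall see that (1.4) merely restates uniqueness. One short lemma gives (1.4), gives (1.1) without passing through (1.3), and gives the coarse-grid theorem [2, Theorem 3.1].

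The technique has a long history. The lemma is a version of Ehrling's inequality [5], with the usual proof by contradiction. Weak compactness arguments for Galerkin stability go back at least to Hildebrandt and Wienholtz [9], and are developed in general form in [1]. Schatz [11] treated indefinite forms by duality. Schatz and Wang [12] removed the regularity assumption from that approach by combining duality with compactness. For (1.1) taken alone, we claim no advance on these arguments. Our observation is that, when the residual is measured in $L^2$ and the function ranges over all of $\mathcal S$, a single compactness argument also replaces the proof of (1.4) and the duality behind the coarse-grid theorem. It gives no numerical values for the constants; see [4] for computable bounds on the continuous stability constant.

The lemma and its first consequences are in §2, and the coarse-grid theorem is in §3. The main theorem is proved in §4. The original proof of (1.3) tacitly uses regularity for $\widehat A$, although regularity is assumed only for the adjoint of $A$. With that same reading, (1.3) takes one line. So that no hypothesis is added, the Appendix proves (1.3) without it.

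## 2. A general estimate in $H^1$

We shall use the following conditions, in which $C_4$ and $C_5$ are positive constants:

$$C_4\|v\|_1^2-C_5\|v\|^2\le A(v,v)\quad\text{for all }v\in\mathcal S; \tag{2.1}$$

$$Rv=0\quad\text{only for } v=0; \tag{2.2}$$

$$\lim_{h\to0}\|v-\Pi_hv\|_1=0\quad\text{for each }v\in\mathcal S. \tag{2.3}$$

The first is Gårding's inequality and the second is uniqueness for the continuous problem. The constant family $\mathcal S_h=\mathcal S$ satisfies (2.3), and for it $R_h=R$.

**Theorem 2.1.** *Condition (2.1) implies (1.2), and condition (2.2) implies (1.4). If (2.1)–(2.3) all hold, then (1.1) holds for some $h_0>0$.*

The theorem depends on the following lemma.

**Lemma 2.1.** *Assume (2.2) and (2.3). For every $\varepsilon>0$ there is a positive integer $n$ such that*

$$\|v\|\le\varepsilon\|v\|_1+n\|R_hv\|\quad\text{for all }v\in\mathcal S,\ h\le1/n. \tag{2.4}$$

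*Proof.* Otherwise, for some $\varepsilon>0$, there are $h_n\le1/n$ and $v_n\in\mathcal S$ with

$$\|v_n\|_1=1,\qquad\|v_n\|>\varepsilon+n\|R_{h_n}v_n\|. \tag{2.5}$$

Along a subsequence, $v_n$ converges weakly in $\mathcal S$ to some $v$. Then $R_{h_n}v_n$ converges weakly to $Rv$, since by (2.3),

$$\widehat A(R_{h_n}v_n,\phi)=A(v_n,\Pi_{h_n}\phi)\to A(v,\phi)\quad\text{for all }\phi\in\mathcal S.$$

The imbedding is compact, so both sequences converge in $L^2$. Now (2.5) gives $\|v\|\ge\varepsilon$ and $Rv=0$, contrary to (2.2). ∎

*Proof of Theorem 2.1.* For $\theta\in\mathcal S_h$, (2.1) gives

$$C_4\|\theta\|_1^2\le\widehat A(R_h\theta,\theta)+C_5\|\theta\|^2\le C(\|R_h\theta\|_1+\|\theta\|)\|\theta\|_1,$$

which is (1.2). Inequality (1.4) is (2.4) for the constant family. Finally, insert (2.4) into (1.2), with $\varepsilon$ so small that $C\varepsilon\le1/2$. This yields (1.1) with $h_0=1/n$. ∎

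*Remark 2.1.* If $R\theta=0$, then letting $\varepsilon\to0$ in (1.4) gives $\theta=0$. Hence (1.4) is equivalent to (2.2).

*Remark 2.2.* Inequalities (1.3) and (1.4) together give
$$\|v\|\le(\varepsilon+CC_\varepsilon h^\mu)\|v\|_1+C_\varepsilon\|R_hv\|,$$
and hence (2.4). The last step of the proof above therefore also recovers [2, Theorem 2.1] in its original form.

## 3. The coarse-grid reduction

From now on the approximation spaces are finite-dimensional. Let $\mathcal S_H\subset\mathcal S_h$, and let $\mathcal S_h^\perp$ be the $L^2$-orthogonal complement of $\mathcal S_H$ in $\mathcal S_h$. The coarse problem asks, given $v\in\mathcal S$, for $P_Hv\in\mathcal S_H$ with

$$A(P_Hv,\phi)=A(v,\phi)\quad\text{for all }\phi\in\mathcal S_H. \tag{3.1}$$

The reduced problem asks, given a linear functional $\ell$, for $v\in\mathcal S_h^\perp$ with

$$A((I-P_H)v,\phi)=\ell(\phi)\quad\text{for all }\phi\in\mathcal S_h^\perp. \tag{3.2}$$

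The errors in (3.1) are exactly the elements of

$$\mathcal N_H=\ker R_H=\{e\in\mathcal S: A(e,\phi)=0\text{ for all }\phi\in\mathcal S_H\}.$$

The hypothesis of [2, Theorem 3.1] is that (2.1) holds and that, for some $\gamma>0$,

$$\|e\|\le CH^\gamma\|e\|_1\quad\text{for all }e\in\mathcal N_H. \tag{3.3}$$

**Theorem 3.1.** *Assume (2.1). Assume also either (3.3), or both (2.2) and (2.3). Then there is $H_0>0$ such that, for $H\le H_0$, problems (3.1) and (3.2) are uniquely solvable and*

$$\tfrac12C_4\|(I-P_H)v\|_1^2\le A((I-P_H)v,(I-P_H)v)\quad\text{for all }v\in\mathcal S. \tag{3.4}$$

*Proof.* Fix $\varepsilon>0$ with $C_5\varepsilon^2\le C_4/2$. By (3.3) or by Lemma 2.1, $\|e\|\le\varepsilon\|e\|_1$ on $\mathcal N_H$ for all small $H$. Then (2.1) gives

$$\tfrac12C_4\|e\|_1^2\le A(e,e)\quad\text{for all }e\in\mathcal N_H.$$

Since $A(e,e)=0$ on $\mathcal N_H\cap\mathcal S_H$, this intersection is trivial. Thus the square system (3.1) is nonsingular, and (3.4) follows.

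Suppose that $v$ solves (3.2) with $\ell=0$, and put $e=(I-P_H)v$. Then $A(e,e)=A(e,v)=0$, so $e=0$ and $v\in\mathcal S_H\cap\mathcal S_h^\perp=\{0\}$. Hence (3.2) is nonsingular as well. ∎

## 4. Application to second-order problems

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with $\partial\Omega=\Gamma_D\cup\Gamma_N$, and let $\mathcal S$ consist of the functions in $H^1(\Omega)$ which vanish on $\Gamma_D$. We write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$, using for $s=1$ the equivalent norm given by $\widehat A$. The inner product and norm of $L^2(\partial\Omega)$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|_0$. The forms are

$$\widehat A(v,w)=(a\nabla v,\nabla w)+(v,w),$$

$$A(v,w)=(a\nabla v,\nabla w)+(b\cdot\nabla v,w)+(cv,w)+\langle\beta v,w\rangle+\langle\sigma\partial_tv,w\rangle. \tag{4.1}$$

The coefficients $a,b,c,\beta$ are bounded and measurable, and the matrix $a$ is symmetric and uniformly positive definite. (In [2], the regularity of $b$ and $c$ is left unspecified.)

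The last term of (4.1), in which $t$ is the positively oriented unit tangent, occurs only for $d=2$. When it is present, $\Gamma_D$ is a finite union of closed arcs of positive length, and $\sigma$ is Lipschitz on $\Gamma_N$. This covers the oblique derivative problems of [2]. Extend $\sigma$ to a Lipschitz function on $\overline\Omega$. By Green's formula,

$$\langle\sigma\partial_tv,w\rangle=\int_\Omega J(\sigma w,v)\,dx,\qquad J(u,v)=\partial_1u\,\partial_2v-\partial_2u\,\partial_1v. \tag{4.2}$$

The right-hand side is bounded on $H^1(\Omega)\times H^1(\Omega)$ and depends only on the traces of $v$ and $w$.

We recall the trace inequality (see [6, Theorem 1.5.1.10])

$$|v|_0^2\le C\|v\|\,\|v\|_1. \tag{4.3}$$

Since $J(\sigma v,v)=vJ(\sigma,v)$, we obtain $|A(v,v)-\widehat A(v,v)|\le C\|v\|\,\|v\|_1$. Thus $A$ is bounded and satisfies (2.1) with $C_4=1/2$.

Besides uniqueness, [2] makes two assumptions. The first is that, for each $g\in L^2(\Omega)$, there is a unique $T^*g\in\mathcal S$ with $A(\phi,T^*g)=(\phi,g)$ for all $\phi\in\mathcal S$, and that for some $\gamma\in(0,1]$,

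$$\|T^*g\|_{1+\gamma}\le C\|g\|. \tag{4.4}$$

The second is the approximation property

$$\|v-\Pi_hv\|_1\le Ch^\gamma\|v\|_{1+\gamma}\quad\text{for all }v\in\mathcal S\cap H^{1+\gamma}(\Omega). \tag{4.5}$$

This is written in [2] for $H^2(\Omega)$ and is used there, in the duality argument, in its standard interpolated form (4.5). We use it in the same form.

We also define $\widehat Tg\in\mathcal S$ by $\widehat A(\phi,\widehat Tg)=(\phi,g)$ for all $\phi\in\mathcal S$.

**Theorem 4.1.** *Let $A$ be the form (4.1), and assume (2.2).*

(i) *Inequalities (1.2) and (1.4) hold.*

(ii) *If (2.3) holds, then so do (1.1) and the conclusions of Theorem 3.1.*

(iii) *If (4.4) and (4.5) hold, then (2.3) holds, and (1.3) holds for some $\mu>0$. One may take $\mu=\gamma$ if $\widehat T$ also satisfies (4.4).*

Under the assumptions of [2], all three parts apply, so this contains [2, Theorem 4.1].

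*Proof.* Parts (i) and (ii) are Theorems 2.1 and 3.1.

For (iii), we first note that $R$ is invertible. It is bounded below, by (1.1) for the constant family, and its range is dense, by uniqueness for the adjoint problem. The identity $\widehat A(Rv,T^*g)=(v,g)$ now shows that only zero is orthogonal to the range of $T^*$. This range is therefore dense in $\mathcal S$, and (4.4) and (4.5) give (2.3).

Put $g=(R-R_h)\theta=(I-\Pi_h)R\theta$. If $\widehat T$ satisfies (4.4), then

$$\|g\|^2=\widehat A(R\theta,(I-\Pi_h)\widehat Tg)\le Ch^\gamma\|\theta\|_1\|g\|,$$

which is (1.3) with $\mu=\gamma$. The case in which nothing is assumed about $\widehat T$ is treated in the Appendix. ∎

*Remark 4.1.* The proof of (1.3) in [2] writes $R_h=P_hR$ and applies the duality estimate to $P_h$. Since $R$ is onto, this identity forces $P_h=\Pi_h$. The duality argument is therefore one for $\widehat A$, and it requires (4.4) for $\widehat T$. The lines above thus already prove everything that the original argument proves, and the Appendix has no counterpart in [2].

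## 5. Appendix

Here we derive (1.3) from (2.2), (4.4), and (4.5), with no assumption on $\widehat T$. Let $g=(R-R_h)\theta$, $e=R^{-1}g$, and $w=\widehat Tg$. Then

$$e\in\mathcal N_h,\qquad\|e\|_1\le C\|\theta\|_1,\qquad\|w\|_1\le\|g\|,\qquad\|g\|^2=\widehat A(g,w)=A(e,w).$$

By homogeneity, it suffices to prove that $|A(e,w)|\le Ch^\mu\|g\|$ whenever $e\in\mathcal N_h$ and $\|e\|_1=1$.

By (4.5),

$$|A(e,v)|=|A(e,v-\Pi_hv)|\le Ch^\gamma\|v\|_{1+\gamma}\quad\text{for all }v\in\mathcal S\cap H^{1+\gamma}(\Omega). \tag{5.1}$$

Taking $v=T^*e$ and using (4.4) and (4.3), we get

$$\|e\|\le Ch^\gamma,\qquad|e|_0\le Ch^{\gamma/2}. \tag{5.2}$$

Since $\widehat A(e,w)=(e,g)$,

$$A(e,w)=(e,g)+((c-1)e,w)+\langle\beta e,w\rangle+(b\cdot\nabla e,w)+\langle\sigma\partial_te,w\rangle.$$

By (5.2), the first three terms are bounded by $Ch^{\gamma/2}\|g\|$. To estimate the other two, let $\Sigma_\delta$ be the set of points of $\Omega$ at distance less than $\delta$ from $\partial\Omega$. Since $\Omega$ is Lipschitz, $\Sigma_\delta$ has measure at most $C\delta$, and $\|w\|_{L^2(\Sigma_\delta)}\le C\delta^{1/2}\|w\|_1$.

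*The first-order term.* We begin by showing that the flux $F=a\nabla e$ is weakly small. The device is borrowed from Tartar's method of oscillating test functions [10].

Let $u\in\mathcal S$ solve $A(u,\phi)=(F_k,\phi)$ for all $\phi\in\mathcal S$, and put $v=T^*u$. The product rule gives

$$\|u\|^2=(F_k,v)=A(e,x_kv)-A(x_ke,v)+\sum_i(a_{ik}e,\partial_iv)+(b_ke,v)+\langle\sigma t_ke,v\rangle.$$

Here $A(x_ke,v)=(x_ke,u)$. By (4.4), (5.1), and (5.2), every term on the right is bounded by $Ch^{\gamma/2}\|u\|$. Thus $\|u\|\le Ch^{\gamma/2}$, and (2.1) gives

$$C_4\|u\|_1^2\le(F_k,u)+C_5\|u\|^2\le Ch^{\gamma/2}.$$

Consequently, $|(F_k,\phi)|=|A(u,\phi)|\le Ch^{\gamma/4}\|\phi\|_1$ for all $\phi\in\mathcal S$. Combining this with (5.1) and (5.2), we find that for $\psi\in C_0^\infty(\Omega)$,

$$|(b\cdot\nabla e,\psi)|=|A(e,\psi)-(F,\nabla\psi)-(ce,\psi)|\le Ch^{\gamma/4}\|\psi\|_2. \tag{5.3}$$

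For $\delta\le1$, let $\psi$ be the mollification, at radius $\delta$, of the function equal to $w$ on $\Omega\setminus\Sigma_{2\delta}$ and to zero elsewhere. Then $\psi\in C_0^\infty(\Omega)$ and $\|\psi\|_2\le C\delta^{-2}\|w\|$. Estimating separately outside and inside $\Sigma_{3\delta}$ gives

$$\|w-\psi\|\le C\delta\|w\|_1+2\|w\|_{L^2(\Sigma_{4\delta})}\le C\delta^{1/2}\|w\|_1.$$

With $\delta=h^{\gamma/10}$, (5.3) now yields

$$|(b\cdot\nabla e,w)|\le C(\delta^{1/2}+h^{\gamma/4}\delta^{-2})\|w\|_1\le Ch^{\gamma/20}\|g\|.$$

When $\sigma=0$, this proves (1.3) with $\mu=\gamma/20$.

*The tangential term.* We use the following case of Gröger's theorem [7] (see also [8]). Let $\Omega$ be a bounded plane Lipschitz domain, let $\Gamma_D$ be a finite union of closed arcs of positive length, and let $a$ be bounded, measurable, symmetric, and uniformly positive definite. Then there is $p>2$ such that

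$$\|\widehat Tg\|_{W^1_p(\Omega)}\le C\|g\|\quad\text{for all }g\in L^2(\Omega).$$

Take $\delta=h^\gamma$ and $\chi(x)=\max\{0,\,1-\operatorname{dist}(x,\partial\Omega)/\delta\}$. The function $\chi e$ has the same trace as $e$ and vanishes outside $\Sigma_\delta$. Moreover, $\|\chi e\|_1\le C$ by (5.2). By (4.2) and Hölder's inequality,

$$|\langle\sigma\partial_te,w\rangle|=\Big|\int_{\Sigma_\delta}J(\sigma w,\chi e)\,dx\Big|\le C\|w\|_{H^1(\Sigma_\delta)}\le C\delta^{1/2-1/p}\|g\|.$$

Hence (1.3) holds with $\mu=\gamma\min\{1/20,\ 1/2-1/p\}$. ∎

## Bibliography

1. W. Arendt, I. Chalendar, and R. Eymard, *Galerkin approximation of linear problems in Banach and Hilbert spaces*, arXiv:1908.03326.
2. J. H. Bramble, Z. Leyk, and J. E. Pasciak, *Iterative schemes for nonsymmetric and indefinite elliptic boundary value problems*, Math. Comp. **60** (1993), 1–22.
3. J. H. Bramble and J. E. Pasciak, *Preconditioned iterative methods for nonselfadjoint or indefinite elliptic boundary value problems*, Unification of Finite Element Methods (H. Kardestuncer, ed.), North-Holland, New York, 1984, pp. 167–184.
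4. T. Chaumont-Frelet, *Guaranteed stability bounds for second-order PDE problems satisfying a Gårding inequality*, arXiv:2601.00404.
5. G. Ehrling, *On a type of eigenvalue problems for certain elliptic differential operators*, Math. Scand. **2** (1954), 267–285.
6. P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, Boston, 1985.
7. K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann. **283** (1989), 679–687.
8. R. Haller-Dintelmann, A. Jonsson, D. Knees, and J. Rehberg, *Elliptic and parabolic regularity for second order divergence operators with mixed boundary conditions*, arXiv:1310.3679.
9. S. Hildebrandt and E. Wienholtz, *Constructive proofs of representation theorems in separable Hilbert space*, Comm. Pure Appl. Math. **17** (1964), 369–373.
10. F. Murat and L. Tartar, *H-convergence*, Topics in the Mathematical Modelling of Composite Materials (A. Cherkaev and R. Kohn, eds.), Birkhäuser, Boston, 1997, pp. 21–43.
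11. A. H. Schatz, *An observation concerning Ritz-Galerkin methods with indefinite bilinear forms*, Math. Comp. **28** (1974), 959–962.
12. A. H. Schatz and J. Wang, *Some new error estimates for Ritz-Galerkin methods with minimal regularity assumptions*, Math. Comp. **65** (1996), 19–27.
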